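\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\theoremstyle{remark}
\newtheorem{Rem}[Thm]{Remark}
\numberwithin{equation}{section}

\title[Counting cuts and $k$-proportionality]{Counting cuts: a short proof of an impossibility theorem for $k$-proportionality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Ch\`eze's theorem on $k$-proportionality states that, with $n\geq 5$ players, a pie may have no division into connected pieces that is both equitable and $(n-1)$-proportional. We prove it in a few lines, directly from the definition. In our example one player cares only about a short arc and all the others value a piece by its length. For $n\geq 3$ and $2\leq k\leq n-1$, an equitable $k$-proportional division then needs at least $2n-3$ cuts. This excludes connected pieces for the pie when $n\geq 4$ and for the cake when $n\geq 3$.

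We also give short self-contained proofs of the two other theorems of Ch\`eze's article, on Pareto optimality and on strong $k$-proportionality.

\smallskip
\noindent\textsc{Keywords:} fair division, pie cutting, equitability, number of cuts.
\end{abstract}

\maketitle

\section*{Introduction}

A good $X$ is to be shared among $n$ players. It is either a \emph{cake}, the interval $[0,1]$, or a \emph{pie}, the circle obtained by gluing $0$ to $1$. We write $\lambda$ for the Lebesgue measure and call it length. The tastes of player $i$ are described by a probability measure $\mu_i$ on $X$ that has a density with respect to $\lambda$.

A \emph{division} is a measurable partition $X=X_1\sqcup\dots\sqcup X_n$, the piece $X_i$ going to player $i$. It is \emph{connected} if every piece is an interval of the cake, or an arc of the pie. Single points have no value, so it does not matter who owns the endpoints. We use the standard vocabulary. A division is
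\begin{itemize}
\item \emph{proportional} if $\mu_i(X_i)\geq 1/n$ for all $i$;
\item \emph{envy-free} if $\mu_i(X_i)\geq\mu_i(X_j)$ for all $i,j$;
\item \emph{equitable} if $\mu_i(X_i)$ does not depend on $i$;
\item \emph{Pareto-dominated} by a division $(Y_i)$ if $\mu_i(Y_i)\geq\mu_i(X_i)$ for all $i$, with at least one strict inequality.
\end{itemize}

In \cite{Cheze}, G.~Ch\`eze interpolates between the first two notions.

\begin{Def}\label{def}
Let $2\leq k\leq n$. A division is \emph{$k$-proportional} if
$$k\,\mu_i(X_i)\geq\sum_{j\in J}\mu_i(X_j)$$
whenever $J$ is a set of $k$ players and $i\in J$. It is \emph{strong $k$-proportional} if all these inequalities are strict.
\end{Def}

The case $k=2$ is envy-freeness and the case $k=n$ is proportionality. Our main subject is \cite[Theorem~6]{Cheze}: \emph{for every $n\geq5$ there are measures such that no connected division of the pie is $(n-1)$-proportional and equitable.}

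We prove it in Section~\ref{sec:equitable}, for every $n\geq 4$. The idea is as follows. Let player $1$ care only about a short arc, and let the others care only about length. Fairness forces all $n$ pieces to enter the short arc, and $n-1$ of them are too long to stay inside it. This takes $n-1$ cuts in the arc and $n-2$ cuts outside, while a connected division has only $n$ cuts.

We then treat the two other theorems of \cite{Cheze}. Section~\ref{sec:pareto} shortens the proof of the impossibility result on Pareto optimality. Section~\ref{sec:strong} obtains the characterization of strong $k$-proportionality from a direct construction. None of our proofs relies on a result from the fair division literature.

\medskip
\noindent\textbf{Related results.}
For $k=2$, the two impossibility results go back to J.~Barbanel, S.~Brams and W.~Stromquist \cite{BBS}. The proof of \cite[Theorem~6]{Cheze} adapts theirs. It uses three different measures, two distinguished arcs, two preliminary lemmas and a separate argument for $n=5$. One of its steps also needs further justification: an inequality obtained by assuming $X_i\subset[1/6,1]$ for one index $i$ is summed over all $i\geq3$. As written, this shows that \emph{some} piece $X_i$ with $i\geq3$ meets $[0,1/6]$, whereas the sequel uses that \emph{all} of them do. Our proof uses two different measures and one arc. It has no cases and does not pass through that step.

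Counting the cuts inside and outside a short valuable interval is a known device. Y.~Kawase, B.~Roy and M.~A.~Sanpui \cite[Proposition~1]{KRS} use it, with identical players, to show that a proportional division into pieces of equal length may need $2n-2$ cuts. An analogous bound appears earlier in \cite[Theorem~10]{BELS}. In these works the second measure is an external constraint on the division. What we add is the observation that equitability and $(n-1)$-proportionality already force a configuration of this kind.

The example in Section~\ref{sec:pareto} is Ch\`eze's, and only its analysis changes. The construction in Section~\ref{sec:strong} borrows from the theory of scoring rules, and its sources are given there.

\section{First consequences of the definition}

A set of $n-1$ players is determined by the player $j$ who is left out, and the pieces of the others are worth $1-\mu_i(X_j)$ to player $i$. So, for $n\geq3$, the definition of $(n-1)$-proportionality reads
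\begin{equation}\label{eq:key}
(n-1)\,\mu_i(X_i)+\mu_i(X_j)\geq 1\qquad\text{for all } i\neq j.
\end{equation}
This is all we need for Ch\`eze's theorem on the pie. The first lemma below only serves to include smaller values of $k$, and the second is only used in Section~\ref{sec:pareto}. Apart from the equality case, both also follow from \cite[Lemma~4]{Cheze}.

\begin{Lem}\label{lem:k}
If $2\leq k\leq n-1$, every $k$-proportional division satisfies \eqref{eq:key}.
\end{Lem}

\begin{proof}
Fix $i\neq j$ and consider the $n-2$ numbers $\mu_i(X_i)-\mu_i(X_l)$, where $l\notin\{i,j\}$. Any $k-1$ of them have a nonnegative sum. Averaging over all choices shows that their total is nonnegative. This total is $(n-1)\mu_i(X_i)+\mu_i(X_j)-1$.
\end{proof}

\begin{Lem}\label{lem:tight}
Let $n\geq3$ and assume \eqref{eq:key}. Then $\mu_i(X_i)\geq1/n$ for all $i$. If $\mu_i(X_i)=1/n$, then player $i$ values every piece at $1/n$.
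\end{Lem}

\begin{proof}
Put $a=\mu_i(X_i)$. Summing \eqref{eq:key} over $j\neq i$ gives $(n-1)^2a+1-a\geq n-1$, that is, $(n-2)(na-1)\geq0$. Hence $a\geq1/n$. If $a=1/n$, each of the summed inequalities is an equality, so $\mu_i(X_j)=1/n$ for all $j$.
\end{proof}

\section{Equitability, connected pieces and the number of cuts}\label{sec:equitable}

Connected divisions that are equitable and proportional always exist \cite{CDP}. With envy-freeness in place of proportionality this can fail, on the cake \cite{BJK} as well as on the pie \cite{BBS}. We now show that it can already fail for $k=n-1$.

A division is \emph{made with $c$ cuts} if, after removing $c$ suitable points from $X$, each remaining component lies in a single piece. A connected division can be made with at most $n$ cuts on the pie, and at most $n-1$ on the cake. An open interval that meets $m$ different pieces in sets of positive length contains at least $m-1$ cuts.

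\begin{Thm}\label{thm:main}
Let $n\geq3$ and $2\leq k\leq n-1$. On the cake or on the pie, let $\mu_1$ be the uniform probability measure on $A=(0,\frac1{2n})$, and let $\mu_2=\dots=\mu_n=\lambda$. Then every equitable $k$-proportional division needs at least $2n-3$ cuts.

In particular, no connected division is equitable and $k$-proportional if $X$ is the pie and $n\geq4$, or if $X$ is the cake and $n\geq3$.
\end{Thm}

\begin{proof}
Let $v$ be the common value of the $\mu_i(X_i)$. The pieces $X_2,\dots,X_n$ have length $v$, so \eqref{eq:key} with $(i,j)=(2,3)$ gives $v\geq1/n$. These $n-1$ pieces are longer than $A$, so each meets $B=(\frac1{2n},1)$ in a set of positive length. Hence $B$ contains at least $n-2$ cuts.

Since $\mu_1(X_1)=v>0$, the piece $X_1$ has positive length. Now \eqref{eq:key} with $i=1$ gives, for every $j\geq2$,
\begin{equation}\label{eq:positive}
\mu_1(X_j)\geq 1-(n-1)v=\lambda(X_1)>0.
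\end{equation}
So each of the $n$ pieces meets $A$ in a set of positive length. Hence $A$ contains at least $n-1$ cuts.

The total is at least $2n-3$. This exceeds $n$ when $n\geq4$, and exceeds $n-1$ when $n\geq3$.
\end{proof}

The next two remarks are not needed for the proof.

\begin{Rem}
For these measures the bound $2n-3$ is attained. Define $v$ by $(n-1)v+\frac v{2n}=1$, so that $1/n\leq v<1$. Cut $A$ into $n$ intervals, given in order to players $2,1,3,\dots,n$. Player $1$ gets length $\frac v{2n}$ and the others get equal lengths. Cut $B$ into $n-1$ equal intervals, given in order to players $n,\dots,2$. No cut is needed at $\frac1{2n}$ or at $0$, so there are $2n-3$ cuts. Every player receives value $v$. Player $1$ values each other piece at $\frac{1-v}{n-1}\leq v$, and no piece is longer than $v$. The division is therefore equitable and envy-free, hence $k$-proportional for every $k$.
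\end{Rem}

\begin{Rem}
The obstruction persists with positive densities. Give $\mu_1$ the density $\frac1{2n}$ on $B$ and $2n-1+\frac1{2n}$ on $A$. The first paragraph of the proof and \eqref{eq:positive} are unchanged. As the density is smaller than $2n$, we have $\lambda(X_1)>\frac v{2n}$. Thus $\mu_1(X_j)>\frac{1}{2n}\lambda(X_j)$ for $j\geq2$, by \eqref{eq:positive}. The same holds for $j=1$, since $v\geq1/n$. Again every piece meets $A$ in a set of positive length, and Theorem~\ref{thm:main} holds for these measures too.
\end{Rem}

\section{Pareto optimality and connected pieces}\label{sec:pareto}

It may happen that every connected envy-free division of a cake is Pareto-dominated \cite{BBS}. The extension to $k\leq n-1$ is \cite[Theorem~7]{Cheze}. We keep the measures and the dominating division used there. The equality case of Lemma~\ref{lem:tight} replaces the computation of the cut points.

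\begin{Thm}\label{thm:pareto}
Let $n\geq3$ and $2\leq k\leq n-1$. There are measures on the cake for which every connected $k$-proportional division is Pareto-dominated by a connected division.
\end{Thm}

\begin{proof}
Let $\mu_1$ have density $2$ on $[0,\frac1{2n}]$, density $0$ on $(\frac1{2n},\frac1n)$ and density $1$ on $[\frac1n,1]$. Let $\mu_2=\dots=\mu_n=\lambda$. Take a connected $k$-proportional division, with leftmost piece $[0,x]$. By Lemma~\ref{lem:k} it satisfies \eqref{eq:key}.

Suppose that $x<1/n$. The owner of $[0,x]$ receives at most $1/n$, so by Lemma~\ref{lem:tight} this player values every piece at $1/n$. The owner must therefore be player $1$, and the rightmost piece must be $[1-\frac1n,1]$. That piece belongs to another player, who receives exactly $1/n$. Lemma~\ref{lem:tight}, applied to this other player, gives $x=1/n$, a contradiction.

So $x\geq1/n$, and all players value each piece at its length. Lemma~\ref{lem:tight} makes each length at least $1/n$, so everyone receives exactly $1/n$.

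Now give $[0,\frac1{2n}]$ to player $1$ and cut the rest into $n-1$ equal intervals for the others. Player $1$ still receives $1/n$, and each other player receives $\frac1{n-1}(1-\frac1{2n})>\frac1n$.
\end{proof}

\section{Existence of strong $k$-proportional divisions}\label{sec:strong}

The following characterization is \cite[Theorem~9]{Cheze}. The case $k=n$ is due to L.~Dubins and E.~Spanier \cite{DS}, and the case $k=2$ to J.~Barbanel \cite{Barbanel}. The proof in \cite{Cheze} quotes two results of \cite{Barbanel}: one provides a suitable matrix, and the other provides a partition with exactly prescribed values. We replace the first by a formula. We can do without the second, because the inequalities we want are strict and an approximation is enough.

\begin{Thm}\label{thm:strong}
Let $2\leq k\leq n$. The cake has a strong $k$-proportional division if and only if no $k$ players all have the same measure. In that case the pieces can be taken to be finite unions of intervals.
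\end{Thm}

The function $s_j$ below is the scoring rule of J.~Matheson and R.~Winkler \cite{MW}. Turning scores into shares $p_j$ is the competitive scoring construction of \cite{KG,Lambert}. Its connection with fair division is developed in \cite{FWVP}; see also \cite{MTW}, which explains why a common proper scoring rule gives envy-free shares. The last step is a standard approximation of fractional shares.

\begin{proof}
$(\Rightarrow)$ If $k$ players have the same measure, the one among them with the least valuable piece receives at most their average.

$(\Leftarrow)$ Put $F_j(t)=\mu_j([0,t])$ and $D_{ij}=\int_0^1(F_i-F_j)^2\,d\lambda$. The $F_j$ are continuous, so $D_{ij}>0$ exactly when $\mu_i\neq\mu_j$. Define
$$s_j(x)=\int_0^1\big(F_j(t)-\mathbf 1_{\{x\leq t\}}\big)^2\,dt,\qquad
p_j=\frac1n\Big(1-s_j+\frac1n\sum_{l=1}^n s_l\Big).$$
As $0\leq s_j\leq1$, the $p_j$ are nonnegative, and their sum is $1$. When $x$ has law $\mu_i$, the variable $\mathbf 1_{\{x\leq t\}}$ has mean $F_i(t)$ and variance $F_i(t)(1-F_i(t))$. By Fubini's theorem, $\int s_j\,d\mu_i=D_{ij}+\int F_i(1-F_i)\,d\lambda$. Therefore
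\begin{equation}\label{eq:gap}
\int(p_i-p_j)\,d\mu_i=\frac{D_{ij}}n.
\end{equation}

Cut the cake into $N$ equal cells. Cut each cell $C$ into $n$ intervals, of lengths $\int_Cp_1\,d\lambda,\dots,\int_Cp_n\,d\lambda$, and let $X_j^N$ be the union of the $j$-th intervals. The function $h_N=\mathbf 1_{X_j^N}-p_j$ satisfies $|h_N|\leq1$ and has integral zero on each cell. By uniform continuity, $\int gh_N\,d\lambda\to0$ as $N\to\infty$ for every continuous $g$. Since $|h_N|\leq1$ and continuous functions are dense in $L^1(\lambda)$, this remains true when $g$ is the density of $\mu_i$. Thus $\mu_i(X_j^N)\to\int p_j\,d\mu_i$.

Let $J$ be a set of $k$ players and let $i\in J$. By \eqref{eq:gap},
$$k\,\mu_i(X_i^N)-\sum_{j\in J}\mu_i(X_j^N)\ \longrightarrow\ \frac1n\sum_{j\in J}D_{ij}.$$
The limit is positive, because some $j\in J$ has $\mu_j\neq\mu_i$. There are finitely many pairs $(J,i)$, so the division $(X_j^N)$ is strong $k$-proportional for large $N$.
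\end{proof}

\section{Conclusion}

Proportionality bounds from below the value that a player sees in his or her own piece. Written as \eqref{eq:key}, $(n-1)$-proportionality also bounds from below the value seen in every other piece. A player who receives less than $1/(n-1)$ must see some value in all of them, and a player who receives $1/n$ must find them all equal. The first fact gives Theorem~\ref{thm:main} and the second gives Theorem~\ref{thm:pareto}.

The bound $2n-3$ is exact for our example, but we have not determined the worst case over all measures. How many cuts always suffice for an equitable $k$-proportional division, and does the answer depend on $k$ when $2\leq k\leq n-1$?

\begin{thebibliography}{99}

\bibitem{Barbanel}
J.~Barbanel.
\emph{The geometry of efficient fair division}.
Cambridge University Press, 2005.

\bibitem{BBS}
J.~Barbanel, S.~Brams, and W.~Stromquist.
Cutting a pie is not a piece of cake.
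\emph{Amer. Math. Monthly}, 116(6):496--514, 2009.

\bibitem{BELS}
S.~Barman, S.~Ebadian, M.~Latifian, and N.~Shah.
Fair division with market values.
arXiv:2410.23137, 2024.

\bibitem{BJK}
S.~Brams, M.~Jones, and C.~Klamler.
Better ways to cut a cake.
\emph{Notices Amer. Math. Soc.}, 53(11):1314--1321, 2006.

\bibitem{CDP}
K.~Cechl\'arov\'a, J.~Dobo\v{s}, and E.~Pill\'arov\'a.
On the existence of equitable cake divisions.
\emph{Information Sciences}, 228:239--245, 2013.

\bibitem{Cheze}
G.~Ch\`eze.
Between proportionnality and envy-freeness: $k$-proportionality.
arXiv:2509.12903, 2025.

\bibitem{DS}
L.~Dubins and E.~Spanier.
How to cut a cake fairly.
\emph{Amer. Math. Monthly}, 68(1):1--17, 1961.

\bibitem{FWVP}
R.~Freeman, J.~Witkowski, J.~Wortman Vaughan, and D.~Pennock.
An equivalence between fair division and wagering mechanisms.
\emph{Management Science}, 70, 2024.

\bibitem{KRS}
Y.~Kawase, B.~Roy, and M.~A.~Sanpui.
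Exact cut complexity of equal-length proportional cake cutting.
arXiv:2610.19733, 2026.

\bibitem{KG}
D.~M.~Kilgour and Y.~Gerchak.
Elicitation of probabilities using competitive scoring rules.
\emph{Decision Analysis}, 1(2):108--113, 2004.

\bibitem{Lambert}
N.~Lambert, J.~Langford, J.~Wortman, Y.~Chen, D.~Reeves, Y.~Shoham, and D.~Pennock.
Self-financed wagering mechanisms for forecasting.
In \emph{Proceedings of the 9th ACM Conference on Electronic Commerce}, 2008.

\bibitem{MTW}
M.~Ma, B.~Tao, and F.~Wang.
Truthful-in-expectation mechanism with constant maximin-share guarantee.
arXiv:2609.35670, 2026.

\bibitem{MW}
J.~Matheson and R.~Winkler.
Scoring rules for continuous probability distributions.
\emph{Management Science}, 22(10):1087--1096, 1976.

\end{thebibliography}

\end{document}
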